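# Concept Learning Using Multiscale Complexity Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a sequence of VC classes, structural risk minimization performs about as well as the best single class. We show that one can do better by using all the classes at once. We construct a classification rule that competes, with leading constant one, against every measurable decision. The remainder is an integral of the complexity needed to approximate that decision at each accuracy. The inequality contains the optimal small-error bound for a VC class and can improve on single-class bounds by a power of the sample size. For rich sequences of classes, it is minimax optimal up to a constant factor for every approximation profile, every bound on the Bayes risk, and every margin up to 1/2.**

***Index Terms*—Pattern recognition, oracle inequalities, structural risk minimization, chaining, minimax rates.**

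## I. Introduction

Let $(X,Y)$ be a random pair in $\mathcal R^d\times\{0,1\}$, and write $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. A *decision* is a measurable function $f:\mathcal R^d\to\{0,1\}$. For decisions, and also for $[0,1]$-valued functions, put
$$L(f)=\mathbf E|f(X)-Y|,\qquad \|f-g\|=\mathbf E|f(X)-g(X)|.$$
The Bayes decision $g^*=I_{\{\eta>1/2\}}$ has the smallest error probability, $L^*$. We wish to approach $L^*$ using $n$ independent copies of $(X,Y)$.

Fix nonempty classes of decisions $\mathcal C^{(1)},\mathcal C^{(2)},\ldots$ with finite VC dimensions $V_1,V_2,\ldots$. They need not be nested. Set
$$L_k=\inf_{\phi\in\mathcal C^{(k)}}L(\phi),\qquad \kappa_k=V_k+1+\log k.$$
Throughout, $c$ and $C$ are positive universal constants that may change from line to line. As usual, all functions of the data that we consider are assumed measurable.

The main theorem of Lugosi and Zeger [17] bounds the error of the structural risk minimizer $\phi_n^*$ by
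$$\mathbf EL(\phi_n^*)-L^*\le\inf_k\left(L_k-L^*+\sqrt{\frac{16V_k\log n+8(k+11)}{n}}\right).\tag{1}$$
The estimation term was later reduced by data-dependent and localized penalties (Bartlett, Boucheron, and Lugosi [4], Lugosi and Wegkamp [16], Koltchinskii [13]) and under margin conditions (Massart and Nédélec [19], Arlot and Bartlett [2]). Its optimal form for one class was found by Mathiasen, Qian, and Zhivotovskiy [20], following Hanneke, Larsen, and Zhivotovskiy [8]. Their theorem, combined with hold-out selection, replaces the right-hand side of (1) by
$$\inf_k\left(L_k-L^*+C\sqrt{\frac{L_k\kappa_k}{n}}+C\frac{\kappa_k}{n}\right).\tag{2}$$

Although (2) is optimal for one class, it is not optimal for a sequence. It charges the full estimation error of a large class even when that class serves only to correct a simpler decision on a set of small probability.

To remove this loss, define the *approximation profile* of an arbitrary decision $f$ by
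$$K_f(u)=\min\{\kappa_k:\ \|f-\phi\|\le u\text{ for some }\phi\in\mathcal C^{(k)}\},\qquad u>0,$$
with $\min\emptyset=\infty$. Let
$$H_f(u)=K_f(u)\log\left(e+\frac{L(f)}u\right),\qquad w_f(u)=\min\left\{1,\sqrt{\frac{H_f(u)}{nu}}\right\}.$$
We construct a deterministic rule $g_n$ such that, for every distribution,
$$\mathbf EL(g_n)-L^*\le\inf_f\inf_{\sigma>L(f)}\left(L(f)-L^*+C\int_0^\sigma w_f(u)\,du+C\frac{K_f(\sigma)}n\right).\tag{3}$$
The first infimum runs over all decisions. Theorem 1 also gives an exponential probability bound and faster rates under margin conditions.

Restricting $f$ to $\bigcup_k\mathcal C^{(k)}$ and bounding $K_f$ by a constant recovers (2). The full inequality can be much stronger. Let $\mathcal C^{(k)}$ consist of the unions of $k$ intervals, and suppose that $\{g^*=1\}$ is a countable union of intervals, the $j$th having probability $O(j^{-3})$. Then (2) guarantees $O(n^{-2/5})$, while (3) gives $O(n^{-1/2})$.

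In Section IV we show that the integral in (3), including its logarithm, is optimal (Theorem 2). We also show that no method of selecting among empirical risk minimizers can attain it (Theorem 3).

## II. Multiscale Structural Risk Minimization

For $i\ge0$, $k\ge1$, and $x\ge0$, let
$$\lambda_i=2^{-i},\qquad F_{ik}(x)=\frac{\kappa_k}{\lambda_i}\log\left(e+\frac{\lambda_i^2x}{\kappa_k}\right).$$
The rule is recursive. For $n<6$, put $g_n\equiv0$. Otherwise let $N=\lfloor n/6\rfloor\ge n/11$, and take four disjoint parts of the data: a pilot sample of size $N$, two samples $(X_s,Y_s)_{s\le2N}$ and $(X_s',Y_s')_{s\le2N}$, and a validation sample of size $N$.

*Step 1 (pilot).* Let $b$ be the rule $g_N$ trained on the pilot sample. Put $B_s=I_{\{b(X_s)\ne Y_s\}}$.

*Step 2 (penalties).* For each $t\in\{N+1,\ldots,2N\}$, consider all binary functions $g,g'$ on the finite set $S=\{X_s,X_s':s\le t\}$. With sums over $s\le t$, define
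$$\Delta'(g,g')=\sum_s|g-g'|(X_s'),\qquad \Delta(g,g')=\Delta'(g,g')+\sum_s|g-g'|(X_s),$$
$$m=\sum_sB_s,\qquad \hat R(g)=\Delta'(g,b)-2\sum_sB_s|g-b|(X_s).$$
Up to a term independent of $g$, the quantity $\hat R(g)$ estimates the number of errors of $g$ on the primed sample. Only the points where the pilot errs contribute to its estimation error. The cost of $g$ at scale $i$, and its penalty when compared with $g'$, are
$$c_i(g)=\min_{k,\ \phi\in\mathcal C^{(k)}}\big(\lambda_i\Delta(g,\phi)+F_{ik}(3m)\big),$$
$$\operatorname{pen}(g,g')=60\min_{j\ge1}\Big(\lambda_j\Delta'(g,g')+\sum_{i=0}^jc_i(g)\Big).$$

*Step 3 (comparison).* The matrix
$$\Phi(g,g')=\hat R(g)+\operatorname{pen}(g,g')-\hat R(g')-\operatorname{pen}(g',g)$$
is antisymmetric. By the minimax theorem, there is a probability vector $Q_t$ such that
$$\sum_gQ_t(g)\Phi(g,g')\le0\quad\text{for all }g'.\tag{4}$$
Choose the one of least Euclidean norm. It is invariant under permutations of $X_1',\ldots,X_t'$.

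*Step 4 (prediction).* Let $p_t(x)=\sum_gQ_t(g)g(x)$, where $Q_t$ is computed with $x$ in place of $X_t'$. Put
$$p=\frac1N\sum_{t=N+1}^{2N}p_t,\qquad g^\theta=I_{\{p>\theta\}}.$$
Finally, $g_n$ minimizes the validation error among the $g^\theta$, $0\le\theta\le1$.

Call $(\sigma,h)\in(0,\infty)\times(0,1]$ a *margin pair* for $f$ if
$$\|g-f\|\le\sigma+\frac{L(g)-L(f)}h\quad\text{for every decision }g.\tag{5}$$
Such pairs always exist: $(\sigma,1)$ is one whenever $\sigma\ge2L(f)$. For $f=g^*$, condition (5) also holds whenever $\sigma\ge\mathbf P\{|2\eta(X)-1|<h\}$.

*Theorem 1:* For every distribution, every $n$, every decision $f$ with margin pair $(\sigma,h)$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$L(g_n)-L(f)\le C\left(\int_0^\sigma w_f(u)\,du+\sqrt{\frac{\sigma\log(2/\delta)}n}+\frac{H_f(\sigma)+\log(2/\delta)}{nh}\right).\tag{6}$$
Moreover,
$$\mathbf EL(g_n)-L(f)\le C\left(\int_0^\sigma w_f(u)\,du+\frac{H_f(\sigma)}{nh}\right),\tag{7}$$
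and (3) holds. The rule does not depend on $f$, $\sigma$, $h$, or $\delta$.

*Remark:* Chaining bounds attached to an individual function were given by Audibert and Bousquet [3]; see also Li and Xu [14]. Multiresolution penalties were used by Tsybakov and van de Geer [24] for boundary fragments and by Scott and Nowak [21] for dyadic trees. Theorem 1 applies to arbitrary VC classes and distributions. It also has $\log(e+L(f)/u)$ where direct chaining with VC entropy gives $\log(e/u)$. This difference is needed both to recover (2) and to match the lower bound.

Several ingredients have earlier sources. Concentrating on the mistakes of previous classifiers is central to Simon [22] and Hanneke [7]. Selection by pairwise comparisons appears in Birgé [5], and $Q_t$ is a maximal lottery in the sense of Fishburn [6]. Step 4 combines the leave-one-out principle [11], the averaging and martingale argument of Aden-Ali *et al.* [1], and its agnostic version with thresholding from [20].

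*Corollary 1:* For every $k$, with probability at least $1-\delta$,
$$L(g_n)\le L_k+C\left(\sqrt{\frac{L_k(\kappa_k+\log(2/\delta))}n}+\frac{\kappa_k+\log(2/\delta)}n\right).$$

To see this, choose $f\in\mathcal C^{(k)}$ with $L(f)\le L_k+1/n$, and take $h=1$, $\sigma=2L(f)+1/n$. Since $K_f\le\kappa_k$, the integral is at most $C\sqrt{\sigma\kappa_k/n}$. Thus, up to universal constants, Theorem 1 contains (1), (2), and the main theorem of [20].

*Corollary 2:* Suppose that $K_{g^*}(u)=O(u^{-\rho})$ as $u\to0$, where $\rho>0$. Then
$$\mathbf EL(g_n)-L^*=\begin{cases}O(n^{-1/2}),&\rho<1,\\ O(n^{-1/2}\log^{3/2}n),&\rho=1,\\ O\big((\log n/n)^{1/(1+\rho)}\big),&\rho>1.\end{cases}\tag{8}$$
If $L^*=0$, the error is $O(n^{-1/(1+\rho)})$. If $\rho<1$ and $\mathbf P\{|2\eta(X)-1|<h\}\le Bh^q$ for all $h>0$, with $q>0$, the excess error is
$$O\big((\log n/n)^{(1+q)/(2+q+q\rho)}\big).\tag{9}$$

For (8), use (3) with $f=g^*$ and $\sigma=1$, splitting the integral at $(\log n/n)^{1/(1+\rho)}$ when $\rho\ge1$. For $L^*=0$, use $\sigma=n^{-1/(1+\rho)}$. For (9), use (7) with $h=(\log n/n)^{1/(2+q+q\rho)}$ and $\sigma=Bh^q$.

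Under the hypothesis of (8), inequality (2) guarantees only $n^{-1/(2+\rho)}$, which is polynomially slower for every $\rho$. The exponent in (9) is the one obtained under bracketing entropy assumptions by Mammen and Tsybakov [18] and Tsybakov [23]. Here approximation in probability suffices, whereas the usual single-class analysis has $2+q+(q+1)\rho$ in the denominator (see, e.g., [12]).

*Remark:* We do not claim that the logarithm in (9) is necessary. For a single VC class it can be removed [9]. We have not optimized constants or computation. The rule may leave $\bigcup_k\mathcal C^{(k)}$, which is unavoidable already for Corollary 1 [8].

## III. Proof of Theorem 1

For a random variable $U$, let
$$\langle U\rangle=\inf\{a>0:\mathbf E\exp(U_+/a)\le2\}.$$
This functional is monotone, subadditive, and positively homogeneous. It satisfies $\mathbf EU\le\langle U\rangle$ and $\mathbf P\{U>\langle U\rangle\log(2/\delta)\}\le\delta$. Also, $\mathbf Ee^{U/a}\le1$ implies $\langle U\rangle\le a$. In particular, $\langle U-2\mathbf EU\rangle\le1$ if $U$ is binomial.

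For deterministic $a$, we write $U\le V+O_*(a)$ to mean $\langle U-V\rangle\le Ca$. Such a relation holds unconditionally if it holds conditionally.

We use the following elementary properties, valid for $x,y\ge0$ and $a\ge1$:
$$\begin{gathered}F_{ik}(x)\ge\kappa_k/\lambda_i,\qquad F_{ik}(x)\le2F_{i+1,k}(x),\\ F_{ik}(ax)\le aF_{ik}(x),\qquad F_{ik}(y)\le F_{ik}(x)+\lambda_i(y-x)_+.\end{gathered}\tag{10}$$
We also use Haussler's bound [10]: for $0<\epsilon\le1$, an $\epsilon$-separated subset of a class of VC dimension $V$, in $L_1$ of any probability measure, has at most $e(V+1)(2e/\epsilon)^V$ elements.

In the first two lemmas, $n\ge6$ and we condition on the pilot $b$.

*Lemma 1:* Fix $t$, and put $R(g)=\sum_{s\le t}|g(X_s')-Y_s'|$. For each $j\ge1$ there is a random variable $\Xi_j$ with $\langle\Xi_j\rangle\le C/\lambda_j$ such that, for every $f$,
$$\sum_gQ_t(g)\big[R(g)-R(f)-120\lambda_j\Delta'(g,f)\big]\le120\sum_{i=0}^jc_i(f)+\Xi_j.\tag{11}$$

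*Proof:* Put $B_s'=I_{\{b(X_s')\ne Y_s'\}}$, $\beta=1-2b$, and $M=\sum_s(B_s+B_s')$. Define
$$\nu(v)=\sum_s\big(B_sv(X_s)-B_s'v(X_s')\big),$$
$$\tau(g,g')=\sum_s\big(B_s|g-g'|(X_s)+B_s'|g-g'|(X_s')\big).$$
Thus $\tau$ is a pseudometric with $\tau\le\Delta$. For binary values we have $|g-y|=|b-y|+|g-b|-2|g-b||b-y|$ and $|g-b|-|f-b|=\beta(g-f)$. Hence
$$R(g)-R(f)=\hat R(g)-\hat R(f)+2\nu(\beta(g-f)).\tag{12}$$

Condition on the unordered pairs $\{(X_s,Y_s),(X_s',Y_s')\}$. This fixes $S$, $M$, and $\tau$, and the summands of $\nu$ have independent symmetric signs. Therefore, for fixed binary $\psi,\psi'$ and $v\in\{\beta(\psi-\psi'),|\psi-\psi'|\}$,
$$\mathbf E e^{\lambda\nu(v)}\le e^{\lambda^2\tau(\psi,\psi')}.\tag{13}$$

Let $\mathcal N_{ik}$ be a maximal subset of $\mathcal C^{(k)}|_S$ whose pairwise $\tau$-distances exceed $\kappa_k/\lambda_i^2$. For large $i$ these sets are singletons. Extending them as $i$ decreases, we arrange that $\mathcal N_{i+1,k}\subseteq\mathcal N_{ik}$. Haussler's bound, applied to $\tau/M$ when the set is not a singleton, gives
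$$\log|\mathcal N_{ik}|\le4\lambda_iF_{ik}(M).$$
Consequently,
$$\sum_k|\mathcal N_{ik}|e^{-6\lambda_iF_{ik}(M)}\le\sum_ke^{-2\kappa_k}<\tfrac12.$$
Define $e^{\xi_i}$ as the sum of
$$\exp\big\{\lambda_i[\nu(v)-\lambda_i\tau(\psi,\psi')-6F_{ik}(M)-6F_{ik'}(M)]\big\}$$
over all $k,k'$, all $\psi\in\mathcal N_{ik}$ and $\psi'\in\mathcal N_{ik'}$, and both choices of $v$. By (13), $\mathbf Ee^{\xi_i}\le1$. For every term of the sum,
$$\nu(v)\le\lambda_i\tau(\psi,\psi')+6F_{ik}(M)+6F_{ik'}(M)+(\xi_i)_+/\lambda_i.\tag{14}$$

Let $\tilde c_i(g)$ be defined as $c_i(g)$, with $M$ in place of $3m$. Take a minimizing pair $(k_i,\phi_i)$, and let $\psi_i\in\mathcal N_{ik_i}$ be nearest to $\phi_i$. Since $\lambda_i\tau(\phi_i,\psi_i)\le\kappa_{k_i}/\lambda_i\le F_{ik_i}(M)$,
$$\lambda_i\tau(g,\psi_i)\le\tilde c_i(g),\qquad F_{ik_i}(M)\le\tilde c_i(g).\tag{15}$$
In particular, $|\nu(\beta(g-\psi_0))|\le\tilde c_0(g)$. By (10), (14), (15), and the nesting of the nets,
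$$|\nu(\beta(\psi_i-\psi_{i+1}))|\le7\tilde c_i(g)+14\tilde c_{i+1}(g)+(\xi_i)_+/\lambda_i.$$
Construct a chain $\psi_i'$ for $f$ in the same way.

We join the two chains at a level $l\ge1$. Put $z=\tilde c_l(g)+\tilde c_l(f)$ and $Z=6z+(\xi_l)_+/\lambda_l$. By (14) and (15),
$$\begin{aligned}\tau(\psi_l,\psi_l')&=\nu(|\psi_l-\psi_l'|)+2\sum_sB_s'|\psi_l-\psi_l'|(X_s')\\&\le\lambda_l\tau(\psi_l,\psi_l')+Z+2\Delta'(g,f)+2z/\lambda_l.\end{aligned}$$
As $\lambda_l\le1/2$, this gives $\tau(\psi_l,\psi_l')\le2Z+4\Delta'(g,f)+4z/\lambda_l$. Another use of (14) yields
$$\nu(\beta(\psi_l-\psi_l'))\le4\lambda_l\Delta'(g,f)+16z+2(\xi_l)_+/\lambda_l.$$
Add the links of both chains, and use $\tilde c_i\le c_i+\lambda_i(M-3m)_+$. Simultaneously for all $g,f,l$, we get
$$2\nu(\beta(g-f))\le60\Big(\lambda_l\Delta'(g,f)+\sum_{i=0}^l[c_i(g)+c_i(f)]\Big)+\Xi_l,\tag{16}$$
where
$$\Xi_l=4\sum_{i=0}^l(\xi_i)_+/\lambda_i+240(M-3m)_+.$$
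Conditionally on $b$ only,
$$\mathbf Ee^{(M-3m)/3}\le\exp\{tL(b)(e^{1/3}+e^{-2/3}-2)\}\le1.$$
Thus $\langle\Xi_l\rangle\le C/\lambda_l$.

Given $g$, let $j_g$ attain the minimum in $\operatorname{pen}(g,f)$. Apply (16) with $l=\min(j,j_g)$. Since $\lambda_l\le\lambda_j+\lambda_{j_g}$ and $\Xi_l\le\Xi_j$,
$$2\nu(\beta(g-f))\le\operatorname{pen}(g,f)+60\Big(\lambda_j\Delta'(g,f)+\sum_{i=0}^jc_i(f)\Big)+\Xi_j.$$
The middle term is also an upper bound for $\operatorname{pen}(f,g)$. Hence (12) gives
$$R(g)-R(f)\le\Phi(g,f)+120\Big(\lambda_j\Delta'(g,f)+\sum_{i=0}^jc_i(f)\Big)+\Xi_j.$$
Average over $Q_t$ and use (4). □

To pass from the sample to the distribution, define
$$a_i(f,x)=\inf_{k,\ \phi\in\mathcal C^{(k)}}\left(\lambda_i\|f-\phi\|+\frac{F_{ik}(nx)}n\right),\qquad A_j(f,x)=\sum_{i=0}^ja_i(f,x).$$

*Lemma 2:* If $(\sigma,h)$ is a margin pair for $f$ and $\lambda=\lambda_j\le h/720$, then
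$$L(g_n)-L(f)\le C\big(\lambda\sigma+A_j(f,L(b))\big)+O_*\!\left(\frac1{n\lambda}\right).$$

*Proof:* Choose $(k,\phi)$ attaining $a_i(f,L(b))$ within a factor of two. The variables $\Delta(f,\phi)$ and $m$ are binomial, with means $2t\|f-\phi\|$ and $tL(b)$. Since $t\le n/3$, (10) gives $c_i(f)\le4na_i(f,L(b))+O_*(\lambda_i)$. Therefore, for each $t$,
$$\sum_{i=0}^jc_i(f)\le4nA_j(f,L(b))+O_*(1).\tag{17}$$

Set $\gamma=120\lambda\le1/6$, and let
$$\zeta_t=|p_t(X_t')-Y_t'|-|f(X_t')-Y_t'|,\qquad U_t=\zeta_t-2\gamma|\zeta_t|.$$
Note that $|\zeta_t|=|p_t-f|(X_t')$ and $U_t^2\le4|\zeta_t|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for any $\sigma$-field $\mathcal F$,
$$\mathbf E[e^{\pm\gamma U_t/4}\mid\mathcal F]\le\exp\left\{\frac\gamma4\mathbf E\big[\pm U_t+\gamma|\zeta_t|\ \big|\ \mathcal F\big]\right\}.\tag{18}$$

First reveal the unprimed sample, and then the primed pairs in increasing order. The function $p_t$ is determined before the $t$th primed pair appears. Iterating (18) with the minus sign gives
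$$L(p)-L(f)-3\gamma\|p-f\|\le\frac1N\sum_tU_t+O_*\!\left(\frac1{n\lambda}\right).\tag{19}$$
Here we used that $L(\cdot)$ and $\|\cdot-f\|$ are affine on $[0,1]$-valued functions.

Next let $\mathcal G_t$ be generated by the unprimed sample, the multiset of the first $t$ primed pairs, and each later primed pair. These fields increase as $t$ decreases, and $U_t$ is $\mathcal G_{t-1}$-measurable. Iterating (18) backward with the plus sign gives
$$\frac1N\sum_tU_t\le\frac1N\sum_t\mathbf E\big[\zeta_t-\gamma|\zeta_t|\ \big|\ \mathcal G_t\big]+O_*\!\left(\frac1{n\lambda}\right).\tag{20}$$
Given $\mathcal G_t$, the vector $Q_t$ is fixed and the $t$th primed pair is uniform on the multiset. The $t$th conditional expectation is therefore the left-hand side of (11) divided by $t$. Combining (11), (17), (19), and (20),
$$L(p)-L(f)\le3\gamma\|p-f\|+CA_j(f,L(b))+O_*(1/(n\lambda)).$$
Since $p=\int_0^1g^\theta d\theta$, inequality (5) also holds for $p$. As $3\gamma\le h/2$, we obtain
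$$(L(p)-L(f))_+\le C\big(\lambda\sigma+A_j(f,L(b))\big)+O_*(1/(n\lambda)).\tag{21}$$

It remains to treat the threshold. Condition on all data outside the validation sample, and choose $\theta_0$ with $L(g^{\theta_0})\le L(p)$. Put
$$\ell_\theta(x,y)=|g^\theta(x)-y|-|g^{\theta_0}(x)-y|,\qquad\tilde\ell_\theta=\ell_\theta-\lambda|\ell_\theta|.$$
Let $P$ denote expectation, and $P_N$ the average over the validation pairs $Z_1,\ldots,Z_N$. Consider
$$U=\sup_\theta\big[P(\ell_\theta-2\lambda|\ell_\theta|)-P_N\ell_\theta\big]=\sup_\theta\big[(P-P_N)\tilde\ell_\theta-\lambda(P+P_N)|\ell_\theta|\big].$$
Replace $P$ by an independent sample using Jensen's inequality, and introduce random signs $\varepsilon_s$, as in the offset symmetrization of [15]. This gives $\langle U\rangle\le2\langle U'\rangle/N$, where
$$U'=\sup_\theta\sum_{s=1}^N\big(\varepsilon_s\tilde\ell_\theta(Z_s)-\lambda|\ell_\theta(Z_s)|\big).$$
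As $\theta$ moves away from $\theta_0$ in either direction, summands switch on and then stay fixed, in an order independent of the signs. Each has the form $\varepsilon_sz_s-\lambda$ with $|z_s|\le2$, so $\mathbf E_\varepsilon e^{\lambda(\varepsilon_sz_s-\lambda)/2}\le1$. The maximal inequality for nonnegative supermartingales gives $\mathbf P\{U'>x\}\le2e^{-\lambda x/2}$. Hence $\langle U\rangle\le C/(n\lambda)$.

Write $x=L(g_n)-L(f)$ and $y=L(g^{\theta_0})-L(f)$. The definition of $g_n$, the triangle inequality, and (5) imply
$$x-y\le2\lambda\|g_n-g^{\theta_0}\|+U\le4\lambda\sigma+\frac{2\lambda}h(x+y)+U.$$
Thus $x\le3y_++8\lambda\sigma+2U_+$, and (21) completes the proof. □

*Lemma 3:* There is a universal $C_0$ such that, for all $n$, $k$, and $\phi\in\mathcal C^{(k)}$,
$$\big\langle L(g_n)-C_0(L(\phi)+\kappa_k/n)\big\rangle\le C_0/n.$$

*Proof:* For $n\ge6$, apply Lemma 2 with $f=\phi$, $h=1$, $\sigma=2L(\phi)+1/n$, and $j=10$. Since $\log(e+x)\le1+\sqrt x$,
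$$A_{10}(\phi,L(b))\le C\big(\kappa_k/n+\sqrt{\kappa_kL(b)/n}\big).$$
By the arithmetic-geometric mean inequality, for a universal $C_1$,
$$\big\langle L(g_n)-L(b)/22-C_1(L(\phi)+\kappa_k/n)\big\rangle\le C_1/n.$$
Now $b=g_N$ and $1/(22N)\le1/(2n)$. The claim follows by induction with $C_0=\max(2C_1,6)$, the case $n<6$ being trivial. □

We can now prove the theorem. We may assume that $n\ge6$ and $H_f(\sigma)<\infty$.

First we eliminate the pilot. Choose $(k,\phi)$ attaining $a_i(f,L(f))$ within a factor of two. Lemma 3 gives
$$nL(b)\le CnL(f)+C(n\|f-\phi\|+\kappa_k)+O_*(1).$$
By (10) and $\lambda_i\kappa_k\le F_{ik}(nL(f))$, it follows that $a_i(f,L(b))\le Ca_i(f,L(f))+O_*(\lambda_i/n)$. Summing over $i$, we may replace $L(b)$ by $L(f)$ in the unconditional form of Lemma 2.

Next we compare the sum with the integral. Put $W_f(u)=\sqrt{H_f(u)/(nu)}$, which is nonincreasing, and $u_i=\inf\{u:W_f(u)\le\lambda_i\}$. For $u>u_i$, take $(k,\phi)$ attaining $K_f(u)$. Then $y=n\lambda_i^2u/\kappa_k\ge\log(e+L(f)/u)\ge1$, so
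$$F_{ik}(nL(f))\le\frac{\kappa_k}{\lambda_i}\big[\log(e+L(f)/u)+\log y\big]\le2n\lambda_iu.$$
Thus $a_i(f,L(f))\le3\lambda_iu_i$. Since $\sum_{i:u<u_i}\lambda_i\le2w_f(u)$,
$$A_j(f,L(f))\le6\int_0^{u_j}w_f(u)\,du\le6\int_0^\sigma w_f(u)\,du+\frac{12H_f(\sigma)}{n\lambda_j}.$$
The last step uses $\lambda_j<W_f(u)\le\sqrt{H_f(\sigma)/(nu)}$ for $\sigma<u<u_j$.

We have shown that, for every $\lambda=\lambda_j\le h/720$,
$$L(g_n)-L(f)\le C\left(\int_0^\sigma w_f+\lambda\sigma+\frac{H_f(\sigma)}{n\lambda}\right)+O_*\!\left(\frac1{n\lambda}\right).$$
Take the largest $\lambda_j\le\min\{h/720,\sqrt{z/(n\sigma)}\}$, where $z=H_f(\sigma)+\log(2/\delta)$ for (6) and $z=H_f(\sigma)$ for (7). Both inequalities follow, because
$$\sqrt{\sigma H_f(\sigma)/n}=\sigma W_f(\sigma)\le\int_0^\sigma w_f+\frac{H_f(\sigma)}n,$$
as one sees by separating the cases $W_f(\sigma)\le1$ and $W_f(\sigma)>1$.

Finally, if $\sigma>L(f)$, apply (7) to the margin pair $(2\sigma,1)$. Since $\int_0^{2\sigma}w_f\le2\int_0^\sigma w_f$ and $H_f(2\sigma)\le2K_f(\sigma)$, we obtain (3). □

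## IV. Lower Bounds

Following a similar notion in [19], call the sequence of classes *$v$-rich* if the following two conditions hold:

1) $V_k\le vk$ for all $k$.
2) There is an infinite set $T$ such that every subset of $T$ with at most $k$ points equals $\{x\in T:\phi(x)=1\}$ for some $\phi\in\mathcal C^{(k)}$.

Unions of $k$ intervals form such a sequence. So do thresholded polynomials of degree at most $2k$ on the line.

Let $K:(0,\infty)\to\{1,2,\ldots,\infty\}$ be any nonincreasing function with $K(1)=1$, and let $L_0,h\in[0,1/2]$. Denote by $\mathcal P(K,L_0,h)$ the set of distributions such that:

- $L^*\le L_0$ and $|2\eta(X)-1|\ge h$ almost surely;
- for every $u>0$, some $\phi\in\mathcal C^{(k)}$ with $k\le K(u)$ satisfies $\|\phi-g^*\|\le u$.

With $u(0)=\infty$, define
$$W(u)=\sqrt{\frac{K(u)\log(e+L_0/u)}{nu}},\qquad u(s)=\inf\{u:W(u)\le s\},$$
$$\sigma_n=\max\{u(1),\min(L_0,u(h))\},\qquad\Gamma_n=\int_0^{\sigma_n}\min\{1,W(u)\}\,du.$$

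*Theorem 2:* For every $v$-rich sequence and all $K,L_0,h,n$,
$$c\,\Gamma_n\le\inf_{\phi_n}\sup_{\mathcal P(K,L_0,h)}\big(\mathbf EL(\phi_n)-L^*\big)\le\sup_{\mathcal P(K,L_0,h)}\big(\mathbf EL(g_n)-L^*\big)\le C(v+1)\Gamma_n.$$
The infimum is over all classification rules, including randomized ones.

*Remark:* No regularity of $K$ is assumed. In particular, all three rates in (8) are optimal, with their logarithms. By monotone convergence, the rate $O(n^{-1/2})$ is attainable uniformly over $\mathcal P(K,1/2,0)$ if and only if
$$\int_0^1\sqrt{\frac{K(u)\log(e/u)}u}\,du<\infty.$$

*Proof:* For the upper bound, note that $K_{g^*}\le(v+1)K$, and let $\sigma>\sigma_n$. If $\sigma>L_0$, apply (3), using $W(\sigma)\le1$. Otherwise $h>0$ and $W(\sigma)\le h$, and we apply (7). In both cases the term outside the integral is at most $C(v+1)\sigma W(\sigma)$, and $\sigma W(\sigma)\le\int_0^\sigma\min(1,W)$. Let $\sigma\downarrow\sigma_n$.

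For the lower bound, we use random distributions with finite support in $T$. Any unassigned mass is placed on one further point, with label zero.

A *block* with parameters $(u,r,s)$, where $0<u\le L_0$ and $0<s\le1/2$, consists of $r$ groups of
$$G=\big\lceil4\sqrt{L_0/u}\big\rceil$$
points, each of mass $\alpha=u/(128r)$. Independently in each group, one uniformly chosen point has $\eta=(1+s)/2$. The others have $\eta=(1-s)/2$. The block has total mass at most $5\sqrt{L_0u}/128$. Suppose that
$$nus^2\le2r\log(e+L_0/u).\tag{22}$$
Changing the chosen point in one group changes the law of the sample by a Kullback–Leibler divergence of
$$2n\alpha s\log\frac{1+s}{1-s}\le8n\alpha s^2\le\tfrac14\log G.$$
By Fano's inequality, even given all other choices, any estimate of that point is wrong with probability at least $1-(\tfrac14\log G+\log2)/\log G\ge1/4$. A decision that differs from $g^*$ on a group incurs excess error at least $\alpha s$ there. Thus each block satisfying (22) contributes at least $us/512$ to the average excess error of any rule.

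We first prove a lower bound of order $u(1)$. Put $u=u(1)/2$. Then $u\le1$ and $K(u)\log(e+L_0/u)>nu$.

- If $u\le L_0$, use one block with $r=\min(K(u),n)$ and $s=1/2$. It satisfies (22).
- If $u>L_0$, use $r=\lceil nu/2\rceil\le K(u)$ points of mass $u/(4r)\le1/(2n)$, with noiseless labels chosen by independent fair coins. Each point is unseen with probability at least $1/2$, so the average excess error is at least $u/16$.

In either case, the part of the support where $g^*=1$ has at most $K(u)$ points and mass at most $u$. It is represented exactly at accuracies below $u$, and approximated by the empty set at the others. The distributions therefore belong to $\mathcal P(K,L_0,h)$, and the minimax excess error is at least $cu(1)$.

This finishes the proof unless $\sigma_n>2u(1)$, in which case $\sigma_n=\min(L_0,u(h))$. Let $u_i=2^{-i}\sigma_n$, and let $I$ be the last index with $u_I>u(1)$. Then $h<W(u_i)\le1$ for $1\le i\le I$, and
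$$\Gamma_n\le2u(1)+\sum_{i=1}^Iu_iW(u_i).\tag{23}$$
Select the index $1$. Then repeatedly select the first index $i\le I$ at which $K(u_i)$ is at least twice its value at the previous selection. If $i$ is the last selected index not exceeding $i+l\le I$, then
$$u_{i+l}W(u_{i+l})\le\sqrt{2(1+l)2^{-l}}\;u_iW(u_i).$$
Hence the selected indices carry a universal fraction of the sum in (23).

For each selected $i$, form a separate block $(u_i,r_i,s_i)$. Here $s_i=\max\{h,W(u_i)/2\}$, $r_1=K(u_1)$, and each later $r_i$ is the increase of $K$ since the previous selection. Since $r_i\ge K(u_i)/2$ and $s_i\le\min\{1/2,W(u_i)\}$, condition (22) holds.

The blocks have total mass at most $\frac5{128}\sum_i\sqrt{L_0u_i}\le L_0$, and all margins are at least $h$. Given $u>0$, keep the chosen points of the blocks with $u_i\ge u$. There are at most $K(u)$ of them, and the omitted chosen points have mass at most $\sum_{u_i<u}u_i/128\le u$. The distributions thus lie in $\mathcal P(K,L_0,h)$.

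Adding the contributions of the blocks gives the lower bound $c\sum_{i=1}^Iu_iW(u_i)$. Together with (23) and the bound $cu(1)$, this proves the theorem. □

Our last result shows that changing the penalty in ordinary structural risk minimization cannot yield (3), even with full knowledge of the distribution.

*Theorem 3:* Let $\mathcal C^{(k)}$ consist of the indicators of the subsets, with at most $k$ points, of a countably infinite set. Fix $\rho>0$, and put $K(u)=\lceil u^{-\rho}\rceil$. Let $\mathcal M_n$ be the set of decisions that minimize the empirical error over some $\mathcal C^{(k)}$. For every sufficiently large $n$, there is a distribution in $\mathcal P(K,1/2,0)$ such that
$$\mathbf E\inf_{\phi\in\mathcal M_n}L(\phi)-L^*\ge cn^{-1/(2+\rho)}.$$

*Proof:* Put $\epsilon=n^{-1/(2+\rho)}$ and $r=\lceil\epsilon^{-\rho}\rceil$. Take $r$ *clean* points, each with mass $\epsilon/r$ and $\eta=1$. Take $r$ *noisy* points, each with mass $(1-\epsilon)/r$ and $\eta=(1-\epsilon)/2$. This distribution lies in $\mathcal P(K,1/2,0)$.

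The score of a point is its number of observed ones minus its number of observed zeros. An empirical minimizer that contains a point must contain every point of higher score, since otherwise an exchange would improve it. Call a score *high* if it exceeds $4n\epsilon/r$, and let $Z$ be the fraction of noisy points with high scores.

The score of a noisy point has mean $-(1+o(1))\sqrt{n/r}$ and variance $(1+o(1))n/r\to\infty$. Also, $n\epsilon/r\sim\sqrt{n/r}$. By the central limit theorem, $\mathbf EZ$ converges to the probability that a standard normal variable exceeds $5$.

With probability tending to one, at most $2n\epsilon$ observations are clean. On this event, at most half of the clean points have high scores. Every $\phi\in\mathcal M_n$ then either omits at least half of the clean points or includes all noisy points with high scores. For $\epsilon\le1/2$, its excess error is at least
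$$\min\{\epsilon/2,\epsilon(1-\epsilon)Z\}\ge\epsilon Z/2.$$
Taking expectations completes the proof. □

On the same family, $g_n$ attains the polynomially faster rates (8) uniformly, by Theorem 2.
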